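# Fixed Points of Generalized Belief Propagation: Existence for Generic Counting Numbers and ∃ℝ-Completeness for Kikuchi's

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed points of generalized belief propagation are the zero gradient points of a single function of reparameterizations. We ask whether such a point exists, for finite models with strictly positive potentials and beliefs. We prove that it exists for every family of regions and all potentials, unless the counting numbers lie on one of finitely many hyperplanes. No convexity or sign condition is needed; the reason is a parity argument of Borsuk–Ulam type. Kikuchi's own counting numbers can lie on these hyperplanes, and for them we prove universality. The solutions in a cube of any system of rational polynomial equations are, up to scaling, exactly a projection of the fixed points of a polynomial-size model with binary variables and clusters of at most three variables. Hence deciding whether a fixed point exists is ∃ℝ-complete. For the cluster variation method, this gives a negative answer to Werner's question whether finding a saddle of the function is easier than solving unrelated equations.

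## 1 Introduction

Belief propagation (BP) [9] approximates the marginals of a Gibbs distribution by a stationary point of the Bethe free energy. Generalized belief propagation [18] replaces the edges of the graph with larger regions, whose entropies are weighted by *counting numbers*. The classical choice of these numbers is the cluster variation method of Kikuchi [5, 10]. Other real values are used too, for instance in fractional BP [17].

Werner [16] showed that BP fixed points are the zero gradient points of one function of reparameterizations, and that they are saddles. He expected this to extend to the cluster variation method, and such an extension is found in the work of Peltre [11]. Werner also posed a question that he considered fundamental: is it easier to find a zero gradient point of a function that has only saddles than to solve a system of unrelated equations? For unrestricted functions Lagrange multipliers show that it is not, so the substance of the question lies in the functions that come from graphical models.

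Before searching for a zero gradient point, one should know that it exists. For the Bethe approximation with positive potentials, the messages stay bounded and Brouwer's theorem applies. The free energy has an interior minimum [18], and Watanabe and Fukumizu [15] showed for binary pairwise models that the number of fixed points is generically odd. See [12] for their computation and [14] for recent work on their geometry. Existence is also clear if all counting numbers are positive. For general regions these arguments break down, because messages can be unbounded and the optimum can lie on the boundary. Loss of positive solutions at a prescribed magnetization is reported in [19]. We know of no existence theorem for arbitrary regions with counting numbers of both signs.

We prove two results. Both assume finite state spaces and strictly positive potentials, and a fixed point always has strictly positive beliefs.

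First, for any regions, a fixed point exists for all potentials unless the counting numbers lie on one of finitely many hyperplanes (Theorem 1). In particular, existence is guaranteed after adding any sufficiently small non-zero constant, of either sign, to the Kikuchi numbers.

Second, with the Kikuchi numbers themselves, the fixed point equations simulate any system of polynomial equations on a cube, with no spurious solutions (Theorem 2). Binary variables and clusters of size three suffice. Deciding existence is then complete for the existential theory of the reals, ∃ℝ, and in particular NP-hard. With clusters of size two a fixed point always exists, so the size three is optimal.

We recall region-based approximations in §2 and prove the existence theorem in §3. In §4 we construct the components from which §5 assembles the universal models. Limitations are discussed in §6. One component needs a longer calculation, which is left to the appendix.

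## 2 Region-based approximations

### 2.1 Beliefs and reparameterizations

Let $V$ be a finite set of variables with finite non-empty domains $X_v$. Let $R$ be a family of non-empty subsets covering $V$, called *regions*, and let $I=\{(r,x_r)\mid r\in R,\ x_r\in X_r\}$. A row vector $\theta\in\mathbb R^I$ defines the function $\theta(x)=\sum_r\theta_r(x_r)$ and the Gibbs distribution proportional to $\exp\theta(x)$. The numbers $\exp\theta_r(x_r)$ are the *potentials*.

For $\mu\in\mathbb R^I$, we write $A\mu=0$ for the condition that any two tables $\mu_r,\mu_{r'}$ have the same marginal on $r\cap r'$. We write $B\mu=1$ for the condition that each table sums to one. The *local polytope* and its tangent space are

$$\Lambda=\{\mu\ge0\mid A\mu=0,\ B\mu=1\},\qquad T=\{\delta\mid A\delta=0,\ B\delta=0\}.$$

The set $\Lambda^\circ$ of positive points of $\Lambda$ contains the uniform beliefs. We use the standard equivalence

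$$\theta(x)\text{ is constant}\iff\theta=\alpha A+\beta B\text{ for some }\alpha,\beta\iff\theta\delta=0\ \ \forall\delta\in T.\tag{1}$$

To see the non-trivial implication, fix a reference state of each variable. Each $\theta_r$ is uniquely a sum of terms $\theta_{r,s}(x_s)$, $s\subseteq r$, that vanish when some variable of $s$ is in its reference state. If $\theta(x)$ is constant, then $\sum_{r\supseteq s}\theta_{r,s}=0$ for each $s\neq\emptyset$, and the rows of $A$ move all these terms to a single region.

By (1), the *expectation* $\theta\mu$ for $\mu\in\Lambda$ depends only on the function $\theta(x)$ and not on its decomposition into tables.

### 2.2 Fixed points as zero gradients

Let $c\in\mathbb R^R$ be the counting numbers. We put $c_i=c_r$ for $i=(r,x_r)$. The approximate entropy is $H_c(\mu)=-\sum_ic_i\mu_i\log\mu_i$.

**Definition 1.** A vector $\mu\in\Lambda^\circ$ is a *fixed point* for $\theta$ if

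$$P_\mu(x):=\prod_{r\in R}\mu_r(x_r)^{c_r}\ \propto\ \exp\theta(x).\tag{2}$$

By (1), these are the stationary points of $\theta\mu+H_c(\mu)$ on $\Lambda^\circ$. This is the usual characterization of the fixed points of generalized BP [18], and it does not refer to an update rule.

Suppose all $c_r$ are non-zero. With $\oplus$ denoting the log-sum-exp operation, let

$$F_c(\theta)=\sum_rc_r\bigoplus_{x_r}\frac{\theta_r(x_r)}{c_r}.\tag{3}$$

The gradient of $F_c(\theta+\alpha A)$ with respect to $\alpha$ is $A\mu$, where $\mu_r$ is the distribution proportional to $\exp[(\theta+\alpha A)_r/c_r]$. Thus, by (1), the fixed points are exactly the beliefs at the zero gradient points. For the Bethe approximation on a graph without leaves, (3) is the function of [16] after an invertible linear substitution.

### 2.3 Kikuchi numbers

The cluster variation method starts from a family of *clusters* covering $V$. The regions are the clusters, their non-empty intersections and the singletons. The *Kikuchi numbers* are the integers determined by

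$$\sum_{r\supseteq s}c_r=1\qquad\forall s\in R.\tag{4}$$

A region with $c_r=0$ is not maximal. When forming (3) we omit it and absorb its table into a larger region, which does not change the fixed points. If all clusters have at most two variables, (4) gives the Bethe approximation.

## 3 Generic counting numbers

In this section $c$ is arbitrary. Let $G\colon\Lambda^\circ\to T$ map $\mu$ to the orthogonal projection of the vector $(c_i\log\mu_i)_{i\in I}$ onto $T$. By (1), $\mu$ is a fixed point for $\theta$ if and only if $G(\mu)$ is the projection of $\theta$. We therefore want to know when $G$ is onto.

We first give a condition for $G$ to be *proper*, meaning that compact sets have compact preimages. Then we show that properness is enough. Properness plays a similar role for generalized polynomial maps in [6].

### 3.1 Escape directions

A set $S\subseteq I$ is a *support* if $S=\{i\mid\mu_i>0\}$ for some $\mu\in\Lambda$.

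**Definition 2.** An *escape direction* for $c$ is a non-zero vector $b\in\mathbb R_+^I$ such that $\{i\mid b_i\le t\}$ is a support for every $t\ge0$ and the function $\sum_rc_rb_r(x_r)$ is constant. The vector $c$ is *resonant* if there are a support $S$ and a vertex $\nu$ of $\Lambda$, not vanishing identically outside $S$, such that

$$\sum_{i\notin S}c_i\nu_i=0.\tag{5}$$

There are finitely many pairs $(S,\nu)$. Hence the resonant vectors form a finite union of hyperplanes, each with a non-negative rational normal. These hyperplanes depend only on the regions and the domains.

**Lemma 1.** *If $c$ has an escape direction, then $c$ is resonant.*

*Proof.* Let $t$ be the least positive component of $b$, and let $\mu\in\Lambda$ have support $S=\{i\mid b_i=0\}$. A point with support $\{i\mid b_i\le t\}$ is a convex combination of vertices supported in that set. One of them, $\nu$, does not vanish identically outside $S$. Applying (1) to $\delta=\nu-\mu$ gives $0=\sum_ic_ib_i\delta_i=t\sum_{i\notin S}c_i\nu_i$. ∎

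**Lemma 2.** *If $c$ has no escape direction, there is a constant $C$ such that*

$$\max_i|\log\mu_i|\le C\,(1+\|G(\mu)\|)\qquad\forall\mu\in\Lambda^\circ.\tag{6}$$

*In particular, $G$ is proper.*

*Proof.* We pass to a logarithmic limit in the manner of Bergman [2]. If (6) fails, there is a sequence $\mu^k$ for which $L_k=\max_i|\log\mu^k_i|\to\infty$ and $G(\mu^k)/L_k\to0$. Write $\mu^k=\sum_\nu\lambda^k_\nu\nu$ as a convex combination of the vertices of $\Lambda$. Along a subsequence,

$$-L_k^{-1}\log\mu_i^k\to b_i\in[0,1],\qquad-L_k^{-1}\log\lambda^k_\nu\to a_\nu\in[0,\infty].$$

We have $\max_ib_i=1$, $\min_\nu a_\nu=0$ and $b_i=\min\{a_\nu\mid\nu_i>0\}$. Thus for $t\ge0$ the set $\{i\mid b_i\le t\}$ is the support of the average of the vertices with $a_\nu\le t$. Since $G(\mu^k)/L_k\to0$, the vector $(c_ib_i)$ is orthogonal to $T$. By (1), $b$ is an escape direction. ∎

### 3.2 Parity

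We use the degree modulo 2 [8]. For a smooth proper map from an open subset of $\mathbb R^d$ to $\mathbb R^d$, every regular value has finitely many preimages, and the parity of their number does not depend on the value. This parity is invariant under proper homotopies, and so under adding a bounded smooth map. A map of odd degree is onto.

The entropy $H_c$ is invariant under exchanging two states of a variable, whatever the counting numbers are. We exploit this by the pairing argument behind the theorems of Borsuk [4] and Smith [13]. The beliefs invariant under the exchange form the local polytope of a smaller model, so the argument can be repeated.

**Lemma 3.** *If $G$ is proper, its degree is odd.*

*Proof.* We use induction on $\sum_v|X_v|$. If all domains have one element, $\Lambda^\circ$ and $T$ are single points and the claim holds.

Otherwise, pick two states of some variable $v$ and let $\sigma$ be the permutation of the coordinates of $\mathbb R^I$ that exchanges them. It preserves $\Lambda^\circ$ and $T$, and $G(\sigma\mu)=\sigma G(\mu)$. Let $T^+$ and $T^-$ be the eigenspaces of $\sigma$ in $T$ for the eigenvalues $1$ and $-1$. Put $\mu^-=(\mu-\sigma\mu)/2\in T^-$. The map $G$ restricts to a proper map $G^+$ from $\{\mu\in\Lambda^\circ\mid\mu^-=0\}$ to $T^+$.

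We show that $G$ and $G^+$ have the same degree. For $p\in T^+$ and a linear map $M\colon T^-\to T^-$, let

$$\tilde G(\mu)=G(\mu)-p-M\mu^-.$$

This is a bounded perturbation of $G$, and it commutes with $\sigma$. For almost all $(p,M)$, all its zeros are regular:

- Where $\mu^-\ne0$, the linear map $(p,M)\mapsto p+M\mu^-$ is onto $T$. The claim follows from the parametric form of Sard's theorem.
- The zeros with $\mu^-=0$ are the solutions of $G^+(\mu)=p$. For almost all $p$ they are finitely many and regular for $G^+$. At each of them the Jacobian of $G$ commutes with $\sigma$, so it is block diagonal. Its block on $T^-$ becomes invertible after subtracting almost any $M$.

The zeros with $\mu^-\neq0$ come in pairs $\{\mu,\sigma\mu\}$. Hence the two degrees agree modulo 2.

Now merge the two states into one state $*$, and let $\Lambda'$, $T'$, $G'$ refer to the resulting model. Splitting the mass of $*$ evenly is a linear bijection $\iota$ from $\Lambda'$ onto the $\sigma$-invariant points of $\Lambda$, and from $T'$ onto $T^+$. For $\delta\in T'$,

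$$\langle G^+(\iota\mu),\iota\delta\rangle=\langle G'(\mu),\delta\rangle-\log2\sum_{r\ni v}c_r\sum_{x_r:\,x_v=*}\delta_r(x_r).$$

So $G^+\circ\iota$ and $G'$ differ by an invertible affine map of the target. Therefore $G'$ is proper and has the same degree as $G^+$. This degree is odd by induction. ∎

### 3.3 Existence of fixed points

**Theorem 1.** *Let the regions and finite domains be arbitrary. Let $c$ be non-resonant or, more generally, have no escape direction. Then every $\theta\in\mathbb R^I$ has a fixed point. For almost every $\theta$, the number of fixed points is finite and odd.*

*Proof.* By Lemmas 1–3, $G$ is proper and has odd degree, so it is onto. By Sard's theorem, the projection of almost every $\theta$ is a regular value. ∎

The theorem contains both classical cases. Positive counting numbers cannot satisfy (5). For the Bethe approximation, an escape direction would satisfy $b_u=\min_{x_v}b_{uv}$ and $\min b_u=0$, and each $b_{uv}$ would be a sum of unary functions. Then $b_{uv}=b_u+b_v$, the function $\sum_ub_u(x_u)$ is constant, and $b=0$.

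**Corollary 1.** *Let $c$ be integer, for instance the Kikuchi numbers, and let $N=|I|$. For all but finitely many real $\varepsilon$, the counting numbers $c_r+\varepsilon$ admit a fixed point for every $\theta$. This includes all irrational $\varepsilon$ and all $\varepsilon$ with $0<|\varepsilon|<N^{-N}$.*

*Proof.* Each equation (5) holds for a single value, $\varepsilon=-\sum_{i\notin S}c_i\nu_i\big/\sum_{i\notin S}\nu_i$, which is rational. By Cramer's rule and Hadamard's inequality, the components of $\nu$ have a common denominator at most $N^{N/2}$. Also $\sum_i\nu_i\le N$. A non-zero such value therefore has modulus at least $N^{-N/2-1}\ge N^{-N}$. ∎

If $c'>0$, then likewise $(1-\varepsilon)c+\varepsilon c'$ is resonant for only finitely many $\varepsilon$. This perturbation counts each variable once if $c$ and $c'$ do.

Existence also passes to zero temperature. Under the assumption of Theorem 1, let $\mu^k$ be a fixed point for $k\theta$. By (6), the vectors $k^{-1}\log\mu^k$ have a limit point $\ell$. The tables $\ell_r$ have equal max-marginals on intersections, and $\sum_rc_r\ell_r(x_r)-\theta(x)$ is constant.

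## 4 Kikuchi counting numbers

From now on, $c$ is given by (4) and all variables take values $\pm1$. We write $\mu_v(x_v)\propto\exp(h_vx_v)$ and call $m_v=\tanh h_v$ the *mean* of $v$. A *field* $g$ on $v$ is a term $gx_v$ in $\theta(x)$.

### 4.1 Gluing

Let the clusters be partitioned into *pieces* such that two clusters from different pieces share at most one variable. Let $\theta(x)=\sum_a\theta^a(x)+\sum_v\theta_vx_v$, where $\theta^a$ is a sum of tables on the clusters of piece $a$ and $\theta_v$ are numbers.

**Lemma 4.** *A vector $\mu\in\Lambda^\circ$ is a fixed point if and only if there are numbers $u_{a\to v}$, called messages, one for each piece $a$ and each of its variables $v$, such that*

$$h_v=\theta_v+\sum_{a\ni v}u_{a\to v}\qquad\forall v\in V\tag{7}$$

*and the restriction of $\mu$ to each piece $a$ is a fixed point of that piece for $\theta^a(x)+\sum_{v\in a}(h_v-u_{a\to v})x_v$.*

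*Proof.* Let $v$ lie in $n_v$ pieces, and let $P^a$ be the product (2) for piece $a$ with its own Kikuchi numbers. By (4), $P_\mu=\prod_aP^a\prod_v\mu_v^{1-n_v}$. Expand the logarithms as multilinear polynomials in $x$. A monomial of degree at least two occurs in at most one piece. Hence (2) holds if and only if each $\log P^a-\theta^a$ is an affine function, with coefficients $g_{av}$ satisfying $\sum_ag_{av}+(1-n_v)h_v=\theta_v$. Put $u_{a\to v}=h_v-g_{av}$. ∎

We call $h_v-u_{a\to v}$ the *cavity field*. Except in §4.6, every piece will be a single cluster, and then Lemma 4 states the ordinary BP equations.

We will use groups of clusters that become a tree when each of their attachments to a shared variable is given its own copy of that variable. BP is exact on trees. The conditions inside such a group therefore say that its beliefs are the exact marginals of the tree, with the cavity fields placed on the copies.

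### 4.2 Trees of gates

A *gate* is a cluster consisting of an output $x_0$ and at most two inputs, with potential $1+x_0\gamma(x_1,x_2)$. Here $\gamma$ is multi-affine with rational coefficients and $|\gamma|<1$ on $\{\pm1\}^2$. Up to a factor 2, the potential is a conditional distribution of the output with mean $\gamma$.

We connect gates into rooted trees. The inputs of a tree, its *leaves*, enter through one-input gates, and several leaves may be attached to the same variable. Summing out the internal variables leaves a potential proportional to $1+x_0Q(x)$, where $x_0$ is the root and the multi-affine polynomial $Q$ is the composition of the gates. We say that the tree *computes* $Q$.

Let $t$ and $a_\ell$ be the hyperbolic tangents of the cavity fields at the root and at leaf $\ell$. The distribution of the root and the leaves is proportional to $(1+tx_0)(1+x_0Q(x))\prod_\ell(1+a_\ell x_\ell)$. So the messages to the root and to the leaves are given by

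$$\tanh u_0=Q(a),\qquad\tanh u_\ell=\frac{t\,\partial_\ell Q(a)}{1+t\,Q(a)|_{a_\ell=0}}.\tag{8}$$

Let $\varphi$ be an arithmetic formula with sums, products and rational constants, in which each occurrence of a variable is a separate leaf. Then $\lambda\varphi$ is computed by a tree for every rational $0<\lambda\le\lambda_\varphi$, where $\lambda_\varphi$ is defined recursively:

- For a leaf, $\lambda_\varphi=1/2$. For a constant $C$, $\lambda_\varphi=1/(2\max\{1,|C|\})$.
- For a sum of formulas computed with factors $\lambda_1,\lambda_2$, use $\gamma=\lambda x_1/\lambda_1+\lambda x_2/\lambda_2$ and $\lambda_\varphi=\min\{\lambda_1,\lambda_2\}/4$.
- For their product, use $\gamma=\lambda x_1x_2/(\lambda_1\lambda_2)$ and $\lambda_\varphi=\lambda_1\lambda_2/2$.

The number $\lambda_\varphi$ has polynomial bit length. If all constants have modulus at most one, it depends only on the shape of the formula. Hence, for a fixed degree and number of variables, every polynomial with sufficiently small rational coefficients is computed exactly.

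### 4.3 Tests

The first component measures how far some means are from solving a system of equations. At a solution, it does not disturb them.

**Lemma 5.** *Let $f=(f_1,\dots,f_k)$ be polynomials in the means of some variables, given by formulas. In polynomial time one can find $C$ and $\varepsilon_0>0$ and, for any rational $0<\varepsilon\le\varepsilon_0$, a tree of gates attached to these variables, the* test *of $f$, whose messages satisfy*

$$\tfrac12\varepsilon\|f(m)\|^2\le\tanh u_0\le2\varepsilon\|f(m)\|^2,\qquad\sum_\ell|u_\ell|\le C\varepsilon\|f(m)\|\tag{9}$$

*at every fixed point. If $f(m)=0$, then $u_0=u_\ell=0$ solves (8) for any mean of the root.*

*Proof.* Take two copies $f_j',f_j''$ of each formula, all on disjoint leaves, and let the tree compute $Q=\varepsilon\sum_jf_j'f_j''$. Let $D\ge1$ bound both $|f_j'|$ and $\sum_\ell|\partial_\ell f'_j|$ when all leaves range over $[-1,1]$. Choose $\varepsilon_0\le1/(80kD^2)$ small enough for §4.2.

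Let $\rho$ be the largest of the numbers $|f_j'(a)|$, $|f''_j(a)|$. We have $|Q|\le1/2$ on the cube and $|\partial_\ell Q(a)|\le\varepsilon D\rho$. By (8), $|\tanh u_\ell|\le2\varepsilon D\rho\le1/2$, and so $|u_\ell|\le4\varepsilon D\rho$.

If leaf $\ell$ is attached to $v$, then $a_\ell=\tanh(h_v-u_\ell)$ differs from $m_v$ by at most $|u_\ell|$. Thus $f_j'(a)$ and $f_j''(a)$ differ from $f_j(m)$ by at most $4\varepsilon D^2\rho\le\rho/(20k)$. It follows that $\rho\le2\|f(m)\|$, which gives the bound on the leaf messages.

The differences are now at most $\|f(m)\|/(10k)$. Hence $Q(a)/\varepsilon$ differs from $\|f(m)\|^2$ by at most $0.21\|f(m)\|^2$, which gives the bounds on $u_0$.

Finally, if $f(m)=0$ and each $a_\ell$ equals the corresponding mean, then $Q$ and all its partial derivatives vanish. ∎

### 4.4 Sources

The second component supplies a free real parameter.

**Lemma 6.** *There is a model made of gates, the* source, *with two variables $s,s'$, that has a fixed point with $(m_s,m_{s'})=(m,m')$ for every $(m,m')\in(-1,1)^2$ satisfying*

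$$(3-m^2)(3-m'^2)=26/3.\tag{10}$$

*The projection of this curve to the coordinate $m$ is $[-1/3,1/3]$.*

*Proof.* For a moment allow $|\gamma|\le1$. We amplify by majority, as in von Neumann's noisy circuits [7]. On independent inputs that are true with probability $p$, the formulas OR(AND, AND) and AND(OR, OR) are true with probabilities $2p^2-p^4$ and $(2p-p^2)^2$. Their average is $3p^2-2p^3$, which in terms of means is $m(3-m^2)/2$. Multiplying by the output of the gate $(3-x_1x_2)/4$ gives a tree whose value is

$$Q_0(m,m')=m(3-m^2)(3-m'^2)/8$$

when each leaf is set to $m$ or $m'$ as appropriate.

Multiply every gate function by $1-\eta$, with $\eta>0$ small and rational. The gates become admissible, and the value becomes a polynomial $Q_\eta$ of bounded degree whose coefficients tend to those of $Q_0$. By §4.2, for small $\eta$ another tree has the value $24(Q_0-Q_\eta)$. We write that polynomial as a sum, so that its top gate is not attached to a leaf. Joining the two trees by the gate $\frac{12}{13}x_1+\frac1{26}x_2$ gives the exact value

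$$\tfrac{12}{13}Q_0=\tfrac3{26}\,m(3-m^2)(3-m'^2).$$

Attach the leaves to $s,s'$ and let the root be $s$. Add a second copy with $s$ and $s'$ exchanged. Any two of the clusters share at most one variable.

Given a point of (10), set all leaf messages to zero. The root messages are then $h_s$ and $h_{s'}$, so (7) holds. The cavity fields at the roots vanish, so the zero leaf messages satisfy (8). The claim about the projection is immediate from (10). ∎

### 4.5 The fold

The third component has a degenerate fixed point that disappears under any small positive field.

**Lemma 7.** *There are a model with rational potentials on pairs, the* fold, *a variable $v_0$ of it, and $d_0>0$ with the following property. Let the fold be glued to other pieces at $v_0$, let $u$ be the sum of their messages to $v_0$, and put $d=m_{v_0}+1/3$. At every fixed point with $|d|\le d_0$ we have $u\le-d^2/10$. The conditions of Lemma 4 within the fold can be satisfied with $u=d=0$.*

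*Proof.* Let $\pi(1)=1/3$, $\pi(-1)=2/3$, $\zeta(1)=2$ and $\zeta(-1)=-1$. Take two cycles of length three that share only $v_0$, with their edges as the clusters. Each variable has the unary potential $\pi$. The three edges of a cycle have the potentials $1+\rho\,\zeta(x)\zeta(x')/2$ with $\rho=2/3,\ 2/3,\ 3/4$.

Split $v_0$ into the two ends of one cycle. Under $\pi$, the function $\zeta$ has mean 0 and variance 2. So summing out the inner variables leaves the potential $1+\zeta(x)\zeta(x')/6$.

Write the cavity distributions at the two ends as $\pi\cdot(1+a\zeta)$ and $\pi\cdot(1+a'\zeta)$, where $a,a'\in(-1/2,1)$. The factor $1+a\zeta$ corresponds to the field $L(a)=\frac12\log\frac{1+2a}{1-a}$. The messages to the two ends are $L(a'/3)$ and $L(a/3)$, and

$$h_{v_0}-\theta_{v_0}=L(a)+L(a'/3)=L(a')+L(a/3).$$

Both functions $L(a)\pm L(a/3)$ are strictly increasing. Hence $a=a'$, this value is the same for both cycles, and it is an increasing function of $d$ with $d=\frac{16}9a+O(a^2)$. Equation (7) at $v_0$ now reads

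$$u=L(a)-3L(a/3)=-\tfrac12a^2+O(a^3)=-\tfrac{81}{512}d^2+O(d^3).$$

This proves the bound, and $a=0$ gives $u=d=0$. ∎

### 4.6 The filter

So far we have used only ordinary BP, which always has a fixed point. The last component removes the unwanted ones.

**Lemma 8.** *There are a model with rational potentials on triples, the* filter, *a variable $w$ of it, and numbers $g_0$ and $\Delta>0$ with the following property. With a field $g$ on $w$, the filter has a fixed point if $g_0-\Delta<g<g_0$, and has none if $g_0<g<g_0+\Delta$.*

*Proof.* The variables are $y_1,y_2,y_3,z,z',w$. The clusters are $\{w,y_1,y_2\}$ and the six faces $\{z,y_i,y_{i+1}\}$, $\{z',y_i,y_{i+1}\}$ of a bipyramid, with indices taken modulo 3. Let $\tau=\frac12\log\frac54$ and

$$\theta(x)=J(wy_1y_2+y_2y_3+y_3y_1)+\tau y_1(z+z')+gw,$$

where $J$ is a large constant with $e^{2J}$ rational.

The product (2) equals that of the bipyramid times $\mu(w\,|\,y_1,y_2)$. Summing over $w$ shows that a fixed point exists if and only if the bipyramid has one for

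$$J_1y_1y_2+J(y_2y_3+y_3y_1)+\tau y_1(z+z'),\tag{11}$$

where $\tanh J_1=\tanh J\tanh g$. In the appendix we prove that it has one for $0\le J_1\le\tau/2$ and, if $J$ is large enough, none for $J-1\le J_1\le J$.

Thus the set $E$ of fields that admit a fixed point contains an interval and is bounded above. By the Tarski–Seidenberg theorem [3], applied in the variable $e^{2g}$, the set $E$ is a finite union of points and intervals. Let $g_0$ be the supremum of its interior. ∎

## 5 Arbitrary equations as zero gradients

**Theorem 2.** *Given polynomials $f_1,\dots,f_k\in\mathbb Q[\xi_1,\dots,\xi_n]$ as arithmetic formulas, one can construct in polynomial time a model with binary variables, clusters of at most three variables, Kikuchi counting numbers and positive rational potentials, and variables $s_1,\dots,s_n$ of it, such that*

$$\{(3m_{s_1},\dots,3m_{s_n})\mid\mu\text{ is a fixed point}\}=\{\xi\in[-1,1]^n\mid f_1(\xi)=\dots=f_k(\xi)=0\}.\tag{12}$$

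*For this model, every zero gradient point of $F_c(\theta+\alpha A)$ has an indefinite Hessian.*

*Proof.* The model is glued from the following components:

1. Sources with variables $s_i,s_i'$ for $i=1,\dots,n$.
2. A test with root $v_0$. It tests the polynomials $f_j(3m_{s_1},\dots,3m_{s_n})$ together with equation (10) for each source.
3. A fold at $v_0$.
4. A test of the single polynomial $d^2=(m_{v_0}+1/3)^2$, with root $w$.
5. A filter at $w$, with a field $g_1$ on $w$.

Let $u_1,u_2$ be the root messages of the two tests, and let $u_3$ be the sum of the leaf messages of the second test. By (9), we can fix the parameter $\varepsilon$ of the second test so that always

$$0\le u_2<\Delta,\qquad|u_3|\le d^2/20.$$

Then we fix $g_1$, with $e^{2g_1}$ rational, such that

$$0<g_0-g_1<\min\{\Delta,\ \varepsilon d_0^4/2\}.$$

A single source and the components 3–5 do not depend on the input, so the construction takes polynomial time.

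Consider any fixed point. By Lemma 4, the filter is at a fixed point for the field $g_1+u_2$, which is less than $g_0+\Delta$. Lemma 8 implies $g_1+u_2\le g_0$. Hence

$$\varepsilon d^4/2\le\tanh u_2\le u_2<\varepsilon d_0^4/2,$$

and so $|d|<d_0$. Lemma 7 now gives $u_1+u_3\le-d^2/10$, and therefore $u_1\le-d^2/20\le0$. By (9), all polynomials of the first test vanish. In particular (10) holds, so $|m_{s_i}|\le1/3$. This proves the inclusion $\subseteq$ in (12).

Conversely, let $\xi\in[-1,1]^n$ be a solution. Put each source at a fixed point on the curve (10) with $m_{s_i}=\xi_i/3$. Put the fold at $d=0$ and the filter at a fixed point for $g_1$. All tested polynomials vanish, so by Lemma 5 both tests can send zero messages to their roots and leaves. By Lemma 4, this is a fixed point of the whole model.

For the Hessian we argue as in [16, Theorem 5]. A variable $v\ne v_0$ of the fold lies in exactly two clusters $r,r'$, with $c_r=c_{r'}=1$ and $c_{\{v\}}=-1$. At a zero gradient point, add $\alpha x_v$ and $\alpha'x_v$ to the tables of $r$ and $r'$, and subtract their sum from the table of $\{v\}$. With $\phi(\alpha)=\log\sum_{x_v}\mu_v(x_v)e^{\alpha x_v}$, this reparameterization changes (3) by

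$$\phi(\alpha)+\phi(\alpha')-\phi(\alpha+\alpha').$$

The quadratic part of this expression is $-(1-m_v^2)\alpha\alpha'$, which is indefinite. ∎

Recall that ∃ℝ is the class of problems reducible in polynomial time to real solvability of polynomial equations and inequalities with integer coefficients. It contains NP.

**Corollary 2.** *Consider models with binary variables, clusters of at most three variables, Kikuchi counting numbers and positive rational potentials.*

*(a) Deciding whether a fixed point exists is ∃ℝ-complete.*

*(b) Unless P = NP, no polynomial-time algorithm can, given a model that has a fixed point, output the single-variable beliefs of some fixed point with additive errors less than $1/6$.*

*Proof.* (a) It is ∃ℝ-hard to decide whether a system of equations of the forms $x=1$, $x+y=z$, $xy=1$ has a solution in $[1/2,2]^n$ [1]. After an affine substitution, Theorem 2 applies.

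For membership, use the decomposition from §2.1 with reference state $+1$. It shows that (2) holds if and only if $P_\mu(x)e^{-\theta(x)}$ takes the same value at all $x$ whose negative coordinates lie in one cluster. These are polynomially many equations. The exponents $c_r$ are polynomially bounded integers, so clearing denominators gives a system of polynomial size.

(b) Encode a 3-SAT formula by the equations $\xi_i^2=1$ and one cubic equation for each clause. If it is satisfiable, the model has a fixed point. At every fixed point, each $\mu_{s_i}(1)$ equals $1/3$ or $2/3$, and these values form a satisfying assignment. It can be recovered by rounding and then verified. ∎

## 6 Discussion

For the cluster variation method, the existence of a function of reparameterizations does not make the fixed point equations easier in the worst case. Finding one of its saddles is as hard as solving arbitrary polynomial equations on a cube. Yet the failure of existence is tied to the exact values of the counting numbers, and any sufficiently small non-zero shift of all of them removes it.

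The results have limits. Theorem 1 does not say that the fixed point is a local optimum, that an iteration converges to it, or that it is accurate. If a model has no fixed point for $c$, its fixed points for $c+\varepsilon$ must approach the boundary of $\Lambda$ as $\varepsilon\to0$. Theorem 2 concerns exact fixed points and points near them, not points with a small residual. Some constants in its construction are fixed but not given explicitly. Finally, it does not settle Werner's question for the pairwise Bethe function, which always has a zero gradient point.

We do not know the complexity of finding the fixed point promised by Theorem 1. The proof by pairing suggests a connection with the class PPA.

## A Fixed points on the bipyramid

Here we prove the two claims used in Lemma 8. The counting numbers are $1$ for the six faces, $-1$ for the nine edges and $1$ for the five vertices. We write (11) as $\sum_eJ_ex_e$, where $x_e$ is the product of the two variables of edge $e$. In both claims, all $J_e\ge0$.

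### A.1 Edge equations

At a fixed point, $\log\mu_t$ has no cubic term for any face $t$, because nothing in (2) could cancel it. Let $K_{t,e}$ be its coefficient at $x_e$. The coefficient of $\log\mu_e$ at $x_e$ is $K_{t,e}+U_{t,e}$, where

$$U_{t,e}=\frac14\log\frac{\cosh2b+\cosh2(K'+K'')}{\cosh2b+\cosh2(K'-K'')}.\tag{13}$$

Here $K',K''$ are the coefficients of the other two edges of $t$, and $b$ is the coefficient of the vertex opposite to $e$. If $t'$ is the other face containing $e$, comparing the coefficients of $x_e$ in (2) gives

$$K_{t,e}=J_e+U_{t',e}.\tag{14}$$

By (13), $U_{t,e}$ has the sign of $K'K''$. If it is non-zero, then $|U_{t,e}|<\min\{|K'|,|K''|\}$.

Suppose the least of all the numbers $U_{t,e}$ is negative. Then one of the corresponding $K',K''$ is smaller still, which contradicts (14). Hence at every fixed point

$$K_{t,e}\ge J_e\ge0.\tag{15}$$

### A.2 Existence for $0\le J_1\le\tau/2$

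Take $\mu_t\propto\exp\sum_{e\subset t}K_{t,e}x_e$. Then (13) becomes $\tanh U_{t,e}=\tanh K'\tanh K''$. Any solution of (14) gives consistent beliefs satisfying (2).

Iterate (14) from $K=0$. The iterates increase, so each of them satisfies $K_{t,e}\le J_e+U_{t',e}$. It suffices to show that they are bounded.

Let $e_1=\{y_1,y_2\}$, and assume inductively that $K_{t,e_1}\le\tau$ for both faces containing $e_1$. Let $e$ be an edge at the apex $z$ or $z'$. Apply $K_{t,e}\le J_e+U_{t',e}$ and $U\le\min\{K',K''\}$ repeatedly, walking around the apex until the face containing $e_1$ is entered. Each edge at the apex is crossed at most once, so $K_{t,e}\le2\tau$.

The next iterate therefore has

$$K_{t,e_1}\le J_1+\tfrac12\log\cosh4\tau\le\tau/2+4\tau^2\le\tau,$$

because $\tau<1/8$. This closes the induction. The remaining coefficients are at most $J+2\tau$, so the iterates converge to a solution.

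### A.3 Non-existence for $J-1\le J_1\le J$ and large $J$

Suppose $\mu$ is a fixed point. The symbols $\lesssim$ and $\asymp$ hide positive constants that do not depend on $J$, $J_1$ or $\mu$.

For consistent beliefs $\nu$ on the three edges of the cycle $y=(y_1,y_2,y_3)$, put $P_\nu(y)=\prod_i\nu(y_{i+1}|y_i)$. Let $\nu$ be the restriction of $\mu$ to the cycle. Let $\nu^z$ and $\tilde\nu^{z'}$ be its conditional versions given the first and the second apex. Then

$$P_\mu=\frac{\mu(z)P_{\nu^z}(y)\cdot\mu(z')P_{\tilde\nu^{z'}}(y)}{P_\nu(y)}.$$

By (2), the two factors in the numerator have the forms $W(y)e^{\tau zy_1}$ and $\tilde W(y)e^{\tau z'y_1}$.

**Step 1: the two apexes agree.** Regard the two halves of the bipyramid as two systems of beliefs on the same variables $(z,y)$. The logarithm of the ratio of the two factors is $\log(W/\tilde W)$, a sum of tables on the edges of the cycle. Both halves restrict to $\nu$, so they give it the same expectation.

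Under the first half, this expectation is a sum of Kullback–Leibler divergences, one for the law of $z$ and one for each conditional law of $y_{i+1}$ given $(y_i,z)$. Under the second half, it is minus the sum of the reversed divergences. So all the divergences vanish and $W=\tilde W$. We obtain

$$\mu(z)P_{\nu^z}(y)=W(y)e^{\tau zy_1},\qquad W(y)^2\propto e^{J_1y_1y_2+J(y_2y_3+y_3y_1)}P_\nu(y).\tag{16}$$

**Step 2: the shape of $W$.** Let $o$, $o_i(y_i)$ and $o_i(y_i,y_{i+1})$ be the odds of $z=+1$ against $z=-1$, given nothing, given $y_i$, and given $(y_i,y_{i+1})$. By (16),

$$o\prod_i\frac{o_i(y_i,y_{i+1})}{o_i(y_i)}=e^{2\tau y_1}.\tag{17}$$

By (15), the six ratios $o_i(+,+)/o_i(+)$ and $o_i(-)/o_i(-,-)$ are at least 1. By (17) at the two constant configurations, their product is $e^{4\tau}$. The same holds with $o_{i+1}(\pm)$ in place of $o_i(\pm)$.

Hence all the numbers $o_i(+)$, $o_i(+,+)$ are comparable, and so are all $o_i(-)$, $o_i(-,-)$. By (17), $o\asymp1$. Thus $\mu(z)\asymp1$ and $P_{\nu^z}\asymp W$ for both values of $z$.

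The six non-constant configurations correspond to the ordered pairs $i\ne j$, with the pattern $(+,-)$ on edge $i$ and $(-,+)$ on edge $j$. For them, (17) gives $o_i(+,-)\,o_j(-,+)\asymp o_1(+)\,o_1(-)$. So the three numbers $o_i(+,-)$ are comparable, and so are the three numbers $o_i(-,+)$. It follows that

$$\frac{P_\nu(y)}{P_{\nu^-}(y)}=\prod_i\frac{1+o_i(y_i,y_{i+1})}{1+o_i(y_i)}$$

has comparable values at the two constant configurations, and comparable values at the six others. By (16), $W$ has the same property.

Write $W(\pm)$ for the values at the constant configurations. Then $W(+)\asymp W(-)$, and for some $\omega>0$ we have $W(y)\asymp\omega W(+)$ at every non-constant $y$. The coefficient $K$ of $y_2y_3$ in $\log W$ is at least $J$ by (15). Therefore

$$\omega\asymp\frac{W(+,+,-)\,W(+,-,+)}{W(+,+,+)\,W(+,-,-)}=e^{-4K}\le e^{-4J}.$$

By (16) again,

$$P_\nu(y)/P_\nu(+)\asymp e^{4J}\omega^2\qquad\text{for non-constant }y.\tag{18}$$

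**Step 3: the conditional beliefs.** Let $p_i^z=\nu^z(y_{i+1}=-\,|\,y_i=+)$ and $q_i^z=\nu^z(y_{i+1}=+\,|\,y_i=-)$. Let $p_i,q_i$ be the same probabilities for $\nu$.

By (15), $1-p_i^z-q_i^z\ge0$. The sum $\sum_yP_{\nu^z}(y)$ is the trace of a stochastic $2\times2$ matrix, so it equals $1+\prod_i(1-p^z_i-q^z_i)\in[1,2]$. Together with Step 2, this gives $P_{\nu^z}(\pm)\asymp1$.

Consequently $1-p_i^z\asymp1$, $1-q_i^z\asymp1$, and $p_i^zq_j^z\asymp\omega$ for $i\ne j$. With $p^z=p_1^z$ and $q^z=q_1^z$, we get $p_i^z\asymp p^z$, $q_i^z\asymp q^z$ and $p^zq^z\asymp\omega$.

The probability of keeping a state along an edge is bounded below, so the marginals $\nu_i^z(+)$ are comparable for different $i$, and so are the $\nu_i^z(-)$. They satisfy the balance equation $\sum_i\nu_i^z(+)p_i^z=\sum_i\nu_i^z(-)q_i^z$. Thus

$$\nu_i^z(+)\asymp\frac{q^z}{p^z+q^z},\qquad\nu_i^z(-)\asymp\frac{p^z}{p^z+q^z},\qquad\nu^z(y_i\ne y_{i+1})\asymp\frac{\omega}{p^z+q^z}.\tag{19}$$

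**Step 4: the contradiction.** Put

$$\Phi(\nu)=\log\frac{P_\nu(+)}{P_\nu(-)}=\sum_i\log\frac{1-p_i}{1-q_i},\qquad\eta=\log\frac{W(+)}{W(-)}.$$

By (16), $\Phi(\nu^z)=\eta+2\tau z$ and $\Phi(\nu)=2\eta$. After flipping all variables if necessary, we may assume $\eta\ge0$.

Each $p_i$ is a convex combination of $p_i^+$ and $p_i^-$, and similarly for $q_i$. By (15), this gives $p_i\ge p_i^+$ and $q_i\le q_i^+$. Hence $\Phi(\nu)\le\Phi(\nu^+)$, which means $\eta\le2\tau$.

By Step 3, $-\sum_i\log(1-p_i^z)\asymp p^z$ and $-\sum_i\log(1-q_i^z)\asymp q^z$. So $\Phi(\nu^+)\ge2\tau$ implies $q^+\asymp1$. Also $\Phi(\nu^-)\le0$ implies $p^-\gtrsim q^-$, and hence $p^-\gtrsim\sqrt\omega$.

By (19), $\nu_i^+(+)\asymp1$ and $\nu_i^-(-)\asymp1$. The mixture therefore has $\nu_i(\pm)\asymp1$, and (19) gives

$$p_i,\ q_i\ \lesssim\ \omega/p^-.\tag{20}$$

In particular $p_i,q_i\lesssim\sqrt\omega$, so $2\eta=\Phi(\nu)\to0$ as $J\to\infty$. For large $J$ we thus have $\Phi(\nu^-)\le-\tau$, which forces $p^-\asymp1$.

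Now (20) improves to $p_i,q_i\lesssim\omega$. Therefore $P_\nu(y)/P_\nu(+)\lesssim\omega^2$ for every non-constant $y$. This contradicts (18) when $J$ is large enough. ∎
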